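# Tight Worst-Case Bounds for Warm-Started Pruning in the Bottleneck Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed algorithm pruneBAP of Khoo, Wood, Manzie and Shames solves the Bottleneck Assignment Problem (BAP) by repeatedly removing the heaviest assigned edge and searching for an augmenting path. We determine its worst-case complexity for $n$ agents, $n$ tasks, real weights and a communication graph of diameter $D$. The bounds depend on the gap $k$, which counts the edges whose weights lie between the optimal and the initial bottleneck weight. With breadth-first search the worst case is $\Theta(Dn\sqrt{k}\log(k+1))$ time steps, and with greedy depth-first search it is $\Theta(Dnk)$. The main result is the breadth-first lower bound. It holds under every tie-breaking rule and gives $\Omega(Dn^2\log n)$ for a cold start. We also show that, for $k\ge4$ and $n\ge 6$, every deterministic search that does not read the weights can be forced to make $\Omega(n\sqrt k)$ reassignments.

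## I. Introduction

The BAP asks for an allocation of tasks to agents in which the most expensive pairing is as cheap as possible. Centralised solutions are classical [1], [2]. When each agent knows only its own costs, the problem can be solved by the algorithm pruneBAP of Khoo, Wood, Manzie and Shames [3]. It holds a complete assignment at all times, so it can be warm-started, for example by merging the solutions of two subproblems [3], [4].

In [3], pruneBAP is implemented with a depth-first search (DFS) and with a breadth-first search (BFS). For $n$ agents and $n$ tasks, the bound proved there is $O(n^3D)$ time steps. The same order is obtained for a sequential variant in [5]. The overall advantage of BFS is observed in simulations in [3], and warm-starting is offered as a heuristic. We know of no published lower bound for either implementation, and of no bound that quantifies the value of a warm start.

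Repeated shortest augmentations have been studied mainly under vertex arrivals. In [6], their total length is shown to be $O(n\log^2 n)$. In [7], a matching lower bound is proved for a setting in which an adversary may also rearrange the matching. In pruneBAP, edges are removed instead, and only the algorithm changes the matching.

We determine the worst case of both implementations for every quality of initial assignment. The main construction forces BFS to spend $\Omega(\log n)$ rounds on each of $\Omega(n^2)$ removals. It relies on rearranging the matching, and it makes the algorithm carry out these rearrangements itself, along unique shortest paths. We then show that the construction is optimal for every gap. That proof combines an expansion argument in the spirit of [6] with generic matrices [8] and the tensor-product dimension count of [9], [10]. Our lower bounds concern pruneBAP. They do not apply to other methods, such as the cutting-plane protocol for bipartite matching in [11].

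Section II fixes the model. Section III constructs the hard instances for BFS, and Section IV gives the matching upper bound. Section V treats other searches. Proofs are collected in the Appendix.

## II. Preliminaries

Consider the complete bipartite graph on a set $\mathcal A$ of $n$ agents and a set $\mathcal B$ of $n$ tasks, with real edge weights $w$. Let $w^*$ be the minimum, over all perfect matchings, of the largest weight in the matching. The pruned edge set of a perfect matching $\mathcal M$ is
$$\phi(\mathcal M):=\mathcal M\cup\{e \mid w(e)<\max_{e'\in\mathcal M}w(e')\}.$$

**Definition 1 (Repair).** Orient matched edges from agent to task, and all other edges from task to agent. Suppose that the matched edge $\bar e=\{\bar i,\bar j\}$ is removed, where $\bar i$ is its agent and $\bar j$ its task. A *repair* of $\bar e$ is a directed path from $\bar j$ to $\bar i$. Its *size* is the number of agents on it.

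Repairs are exactly the augmenting paths relative to $\mathcal M\setminus\{\bar e\}$. To *flip* a path or cycle is to exchange its matched and unmatched edges.

The algorithm pruneBAP starts from a perfect matching $\mathcal M_0$. Each iteration removes a heaviest edge $\bar e$ of the current matching $\mathcal M$ and searches $\phi(\mathcal M)\setminus\{\bar e\}$ for a repair. If one is found, it is flipped. Otherwise $\mathcal M$ is optimal and the algorithm stops.

**Definition 2 (Round).** A *round* is one pass through the while-loop of a search function of [3].

The function AugBFS explores one level per round and returns a repair of minimum size. Its number of rounds equals that size, and is at most $n$ if no repair exists. The function AugDFS explores one agent or backtracks once per round, and takes at most $2n-1$ rounds. We use its greedy version from [3], which follows the lightest edge from the current task to an unexplored agent.

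**Assumption 1.** As in [3], each round takes $D$ time steps, and so does the selection of $\bar e$.

The number of time steps is therefore within a factor of two of $D$ times the number of rounds.

**Definition 3 (Gap).** The *gap* of $\mathcal M_0$ is the number of edges $e\in\phi(\mathcal M_0)$ with $w(e)\ge w^*$.

The gap lies between $1$ and $n^2$. After a successful iteration, the new pruned edge set is contained in $\phi(\mathcal M)\setminus\{\bar e\}$. Moreover, $w(\bar e)\ge w^*$ in every iteration. Hence the number of iterations is at most the gap.

**Problem 1.** For $1\le k\le n^2$, determine $R_{\rm BFS}(n,k)$ and $R_{\rm DFS}(n,k)$. These are the largest total numbers of rounds of the two implementations, over all weights and all initial matchings with gap at most $k$.

The following lemma turns a sequence of removals into an instance of the BAP.

**Lemma 1 (Proof in Appendix A).** *Let $G$ be a bipartite graph with fewer than $n$ agents and a perfect matching $\mathcal M_0$. Pad it to $n$ agents with isolated matched edges. Given distinct edges $e_1,\dots,e_K$ of $G$, assign weight $K+2-t$ to $e_t$, weight $1$ to one padding edge, arbitrary weights in $[0,1)$ to the other edges, and weight $K+2$ to all non-edges. Suppose that, when $e_1,\dots,e_K$ are removed in order, each is matched at its turn and the search repairs it. Then pruneBAP performs exactly these removals and repairs before its final iteration, and the gap is $K+1$.*

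## III. A Lower Bound for Breadth-First Search

We build a graph whose edges are either *permanent* or *temporary*. Only temporary edges are ever removed. In this section and its proofs, the *length* of a path is half the number of its permanent edges. The *mirror image* of a graph is obtained by interchanging agents and tasks, which reverses all directed paths.

### A. Isolating a Port

In the following gadget, a constant fraction of the vertices are ports. Nevertheless, any one port can be put at logarithmic directed distance from all the others by a suitable matching. All edges of the gadget are permanent.

**Lemma 2 (Proof in Appendix B).** *For every integer $\ell\ge4$, there are an odd number $q$ with $\ell\le q\le2^{31\ell}$ and a bipartite graph $\Gamma$ with $O(q)$ vertices and edges, containing tasks $u_1,\dots,u_q$ called ports. For each $i$, there are a perfect matching $F_i$ of $\Gamma$ and an agent $z_i$ such that the following hold when a new task $s$ is joined to $z_i$ by a permanent edge.*

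1. *Under $F_i$, there is exactly one directed path of length at most $4\ell$ from $s$ to a port. This path $P_i$ ends at $u_i$ and has length $\ell$.*
2. *After $P_i$ is flipped, the only nontrivial directed path of length at most $4\ell$ from $u_i$ to $s$ or to a port is the reverse of $P_i$.*

### B. A Sequence of Long Repairs

**Definition 4 (Track).** A *task track* is a path of permanent edges that begins and ends with a task. Its tasks are its *positions*, and its agents have no other neighbours. An *agent track* is the mirror image of a task track.

In our matchings, exactly one position of each track is matched outside the track. We call it the *head*. A task track is then oriented away from its head, and an agent track towards its head.

Fix an odd number $p\ge q^3$. The side $X$ consists of $p$ copies of $\Gamma$ and a task track, called its *spine*. Superscripts denote copies. The spine contains $q$ consecutive *segments*, each with $p$ positions called *doors*. The $c$-th door of segment $i$ is joined to $z_i^c$ by a permanent edge. Consecutive doors of a segment are at distance $1$, and consecutive segments are at distance $4\ell$.

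The side $Y$ is the mirror image of $X$, except that consecutive doors of a segment are at distance $2$. Its ports are agents $v_j^c$.

**Definition 5 (Open, resting).** The side $X$ is *open at* $u_i^c$ if every copy carries $F_i$, except that $P_i$ is flipped in copy $c$, with the $c$-th door of segment $i$ in the role of $s$. It is *resting at* a spine position between two segments if that position is the head and every copy is perfectly matched within itself. The mirrored definitions apply to $Y$.

We join $X$ to $Y$ by an ordered list of temporary *main edges*.

*Blocks.* Block $(i,j)$ consists of the $p^2$ edges $\{u_i^c,v_j^{c'}\}$. The blocks with a given $j$ form *band* $j$. Bands are taken in the order $j=1,\dots,q$. Within a band, $i$ increases if $j$ is odd and decreases if $j$ is even.

*Order within a block.* A *row* consists of the edges with a given $c'$. Starting from a corner, we traverse the rows consecutively and in alternating directions. Since $p$ is odd, we finish at the opposite corner. Block $(1,1)$ starts at $c=c'=1$. In passing to the next block, the port on one side stays fixed, and the other side starts at the nearest door of its next segment. Since $q$ is odd, every band finishes at $c'=p$. Thus each segment is left through the door that faces the next one.

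*Rest edges.* Between consecutive blocks we insert one further main edge. One of its ends is the port that stays fixed. Its other end is the position on the opposite spine at distance $3\ell$ from the old segment and $\ell$ from the new one.

A matched main edge is *ready* if all earlier main edges have been removed and the following holds. For an edge of a block, both sides are open at its ends. For a rest edge, one side is open at its port, the other is resting at its spine position, and every copy on the resting side carries the matching required by the next block.

**Lemma 3 (Proof in Appendix C).** *In the graph formed by $X$, $Y$ and the main edges, every ready main edge other than the last has a unique shortest repair. Its length is between $2\ell$ and $4\ell$, and its only temporary edge is the next main edge. After the flip, that edge is ready, except that at a rest edge the resting copies still carry the matching of the previous block.*

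### C. Rearranging the Copies

It remains to make the algorithm change the matching in the resting copies. Write a directed cycle as a list of its tasks $\tau_1,\dots,\tau_r$, where $\tau_a$ is adjacent to the agent matched to $\tau_{a+1}$, with indices modulo $r$. The cycle is *chordless* if no $\tau_a$ is adjacent to the agent of $\tau_{a'}$ for $a'\notin\{a,a+1\}$.

**Lemma 4 (Proof in Appendix D).** *In a bipartite graph with $h$ tasks, any perfect matching can be turned into any other by flipping at most $h$ chordless directed cycles.*

For each side, and each agent $z$ of the gadget used on that side, we add a *controller* consisting of two tracks.

- Its task track has $p$ doors, with consecutive doors at distance $1$. The $c$-th door is joined to $z^c$ by a permanent edge. Each *end* of the track is at distance $2$ from the nearest door.
- Its agent track has a sequence of positions, called *stations*, with consecutive stations at distance $5\ell$.

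The controller is *parked* if an end of its task track is matched to a station, and all other remaining temporary edges at its agent track meet later stations. Initially, the first station is joined and matched to one end by a temporary edge.

To flip a chordless cycle $\tau_1,\dots,\tau_r$ in every copy on one side, we use the controller of the agent matched to $\tau_1$. Let $y$ be its next station, and number the copies from the end at which it is parked. We join $y$ by temporary edges to
$$\tau_1^1,\dots,\tau_r^1,\ \ \tau_1^2,\dots,\tau_r^2,\ \ \dots,\ \ \tau_1^p,\dots,\tau_r^p,\ \ \text{the opposite end}. \tag{1}$$
We remove the parking edge, and then all but the last of these edges, in the order (1).

Lemma 4 fixes in advance the cycles that are needed at each rest edge. The whole graph is therefore determined, and all its edges are present from the start.

**Lemma 5 (Proof in Appendix E).** *A directed path that passes through a parked controller has length at least $5\ell$. Suppose that all controllers are parked, a rest edge is matched, and the resting copies all carry the same perfect matching. Then each removal associated with (1) has a unique shortest repair, whose only temporary edge is the next edge in (1). Together, these repairs flip the cycle in every resting copy and park the controller at $y$.*

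### D. The Resulting Bound

The graph has $O(qp)$ vertices and admits $q^2p^2-1$ repairs of length at least $2\ell$. Subdividing the permanent edges adapts it to any gap.

**Theorem 1 (Proof in Appendix F).** *For $1\le k\le n^2$, and under every tie-breaking rule for AugBFS,*
$$R_{\rm BFS}(n,k)=\Omega\big(n\sqrt k\,\log(k+1)\big).$$

**Remark 1.** We have not optimised the constants. The logarithmic factor becomes visible in this construction only for very large $k$.

## IV. A Matching Upper Bound

We show that only few removals can have long repairs. Fix an integer $d$ with $2\le d\le n$, and set
$$\rho:=\lceil d(1+\ln(n/d))\rceil .$$
Let $G$ be a bipartite graph on $\mathcal A\cup\mathcal B$ with a perfect matching $\mathcal M$. Let $\bar e=\{\bar i,\bar j\}\in\mathcal M$, and let $N(\cdot)$ denote neighbourhoods in $G':=G-\bar e$. The first step finds a set of tasks near $\bar j$ that nearly covers its own neighbourhood.

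**Lemma 6 (Proof in Appendix G).** *Suppose that $\bar e$ has no repair of size at most $\rho$. Then there is a set $S$ of tasks other than $\bar j$, each reachable from $\bar j$ by a directed path with at most $\rho$ agents, such that $N(\bar j)\subseteq N(S)$ and*
$$d\,|N(Z)\cap S|\ge(d-1)|Z|\quad\text{for all }Z\subseteq N(S). \tag{2}$$

The second step is a potential function. Write $[d]=\{1,\dots,d\}$, and consider real matrices $A$ with rows indexed by $\mathcal A\times[d]$ and columns by $\mathcal B\times[d]$. Say that an index pair $((i,r),(j,s))$ *lies over* $\{i,j\}$. The matrix is *supported on* $G$ if all its nonzero entries lie over edges of $G$. For invertible $A$, $x\in\mathcal A\times[d]$ and $y\in\mathcal B\times[d]$, define vectors in $\mathbb R^n$ by
$$\alpha_x:=\big((A^{-1})_{(j,1),x}\big)_{j\in\mathcal B},\qquad \beta_y:=\big((A^{-1})_{y,(i,1)}\big)_{i\in\mathcal A}.$$

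**Definition 6 (Potential).** For a graph $G$ with a perfect matching, $\Phi(G)$ is the maximum of
$$\dim\operatorname{span}\{\alpha_x\beta_y^{\top}\mid (x,y)\text{ lies over an edge of }G\}$$
over all invertible $A$ supported on $G$.

We have $0\le\Phi\le n^2$. Removing edges cannot increase $\Phi$, because it shrinks both the set of admissible matrices and the spanning family.

**Proposition 1 (Proof in Appendix H).** *If $\bar e$ has a repair, and all its repairs have size at least $2\rho+2$, then $\Phi(G)\ge\Phi(G')+d^2$.*

At most $n^2/d^2$ iterations can therefore have such long repairs. Varying $d$ gives the following bound.

**Theorem 2 (Proof in Appendix I).** *For $1\le k\le n^2$,*
$$R_{\rm BFS}(n,k)\le n\sqrt k\,(15+4\ln k).$$

The bound holds for any initial matching with gap at most $k$, including one obtained by merging subproblems.

## V. Comparison with Other Searches

Greedy DFS reads the weights, but this does not reduce its worst case below the bound obtained by counting iterations.

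**Theorem 3 (Proof in Appendix J).** *For $1\le k\le n^2$, $R_{\rm DFS}(n,k)=\Theta(nk)$.*

In particular, the $O(n^3D)$ bound of [3] is attained. Table I summarises the answer to Problem 1.

**Table I.** Worst-case time steps of pruneBAP with $n$ agents and $n$ tasks.

| Search | Gap at most $k$ | Cold start ($k=n^2$) |
|---|---|---|
| Greedy AugDFS | $\Theta(Dnk)$ | $\Theta(Dn^3)$ |
| AugBFS | $\Theta(Dn\sqrt k\log(k+1))$ | $\Theta(Dn^2\log n)$ |

Call a search *weight-blind* if its output depends only on the matchings, removed edges and unweighted pruned edge sets that it has seen so far. The total size of the repairs is the total number of reassignments. By this measure, no deterministic weight-blind search improves on the worst case of BFS by more than a logarithmic factor.

**Proposition 2 (Proof in Appendix K).** *Let $n\ge6$ and $4\le k\le n^2$. For every deterministic weight-blind search, there is an instance with gap at most $k$ on which the repairs have total size $\Omega(n\sqrt k)$.*

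## VI. Conclusion

We determined the worst-case order of both implementations of pruneBAP, for equally many agents and tasks and for every gap. The cost grows linearly in the gap with greedy DFS, and as $\sqrt k\log(k+1)$ with BFS. The logarithm is necessary even when every shortest repair is unique.

Our instances use general weights, and the worst case for Euclidean distances remains open. We also do not know whether another deterministic weight-blind search attains the bound of Proposition 2.

## Appendix

### A. Proof of Lemma 1

Once $e_1,\dots,e_{t-1}$ have been removed, $e_t$ is the heaviest matched edge. The pruned edge set is the padded graph without $e_1,\dots,e_{t-1}$, so iteration $t$ is the prescribed one.

After $K$ iterations, the heaviest matched edge is the padding edge of weight $1$. Its task has no lighter edge, so the algorithm stops and $w^*=1$. The gap counts this edge and $e_1,\dots,e_K$. ∎

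### B. Proof of Lemma 2

We use the following result of [12]: for every $g\ge3$, there is a 3-regular graph with girth at least $g$ and at most $2^{g+1}$ vertices. Let $H$ be such a graph for $g=30\ell$. Its balls of radius $14\ell$ are trees, so $|V(H)|\ge2^{14\ell}$.

*The graph.* Choose a maximal set of vertices at pairwise distance at least $5$. If its cardinality is even, discard one. The remaining $q$ vertices are the ports. A ball of radius $4$ has $46$ vertices, so $q\ge|V(H)|/46-1$. Hence $\ell\le q\le2^{31\ell}$ and $|V(H)|=O(q)$.

Declare the neighbours of ports to be agents and all other vertices to be tasks. Subdivide each edge between two tasks by a new *link agent*. The resulting graph $\Gamma_0$ is bipartite and has girth at least $30\ell$. By the spacing of the ports, it has two properties:

- every agent has exactly two neighbours that are not ports, and at most one that is;
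- every task other than a port is adjacent to at least two link agents.

Form $\Gamma$ from $\Gamma_0$ and a disjoint mirror image by joining each agent of $\Gamma_0$ to its image. The ports of $\Gamma$ are those of $\Gamma_0$.

*A tree around $u_i$.* Grow a tree $T$ in $\Gamma_0$ from the root $u_i$, which has level $0$. For each task of level $a<5\ell$, add all its neighbours other than its parent, as agents of level $a+1$. Give each such agent one child, namely a non-port neighbour other than its parent, as a task of level $a+1$. As the only exception, one agent of level $\ell$ gets no child. This agent is $z_i$.

The tree has depth $10\ell$ in edges, and the girth exceeds $20\ell+2$. Thus no vertex is repeated, $T$ is an induced subgraph, and each vertex of $\Gamma_0$ outside $T$ has at most one neighbour in $T$.

*The matching.* Match each agent of $T$ other than $z_i$ to its child. Then flip the tree path between $u_i$ and $z_i$. This gives a perfect matching of $T$.

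Match each port outside $T$ to a neighbour outside $T$. These neighbours are distinct and are not link agents.

Every link agent in $T$, except possibly $z_i$, has both neighbours in $T$. Therefore any $r$ non-port tasks outside $T$ have at least $2r-1$ edges to link agents outside $T$. Link agents have degree $2$, so these edges reach at least $r$ agents. By Hall's theorem, the matching extends to all tasks of $\Gamma_0$.

Finally, add the mirror image of this matching, and match each unused agent of $\Gamma_0$ to its image. This is $F_i$.

*The paths.* Let $P_i$ be the path from $s$ through $z_i$ and up the tree to $u_i$. It is directed under $F_i$ and has length $\ell$.

Both before and after $P_i$ is flipped, every agent of $T$ is matched within $T\cup\{s\}$. A directed path can therefore leave $T\cup\{s\}$ only from a task of level $5\ell$. Such tasks are at distance more than $4\ell$ from both $s$ and $u_i$ in this tree. Since paths in a tree are unique and $u_i$ is the only port in $T$, both claims follow. ∎

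### C. Proof of Lemma 3

After the removal, all remaining main edges point from $X$ to $Y$. A repair therefore consists of a path in $X$, one main edge, and a path in $Y$.

Suppose that $X$ is open at $u_i^c$. A path can leave copy $c$ only through its matched door, and cannot leave any other copy. By Lemma 2, the nontrivial paths of length at most $4\ell$ from $u_i^c$ to a spine position or a port are as follows:

- one path of length $\ell+\delta$ to each spine position at distance $\delta\le3\ell$ from the matched door;
- one path of length $2\ell+\delta$ to $u_i^{c'}$, for each other door $c'$ of segment $i$ at distance $\delta\le2\ell$.

In particular, no port with an index other than $i$ is reached. The mirrored statement holds in $Y$.

*Removal of an edge of block $(i,j)$.* Consider repairs of length at most $4\ell$. They cannot use an edge of another block, since that edge has a port with a different index.

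They also cannot use a rest edge other than the one that follows this block. Later rest edges on the spine of $X$ are either too far along that spine or belong to a later band. On the spine of $Y$, only the rest edge at the end of band $j$ can be close enough, and its port has index $i$ only if this is the last block of the band.

A repair through the following rest edge has length at least $\ell+3\ell=4\ell$. There are now three cases.

1. The current row has remaining edges. They all lie in one direction, and the next gives length $2\ell+1$. Every other repair has length at least $2\ell+2$.
2. The row is finished but the block is not. The edge with the same $c$ in the next row gives length $2\ell+2<4\ell$. Every other repair is longer.
3. The block is finished. The following rest edge gives length exactly $4\ell$ and is the only candidate.

*Removal of a rest edge.* Suppose that $X$ is resting. A path from the head to a port through the new segment has length at least $2\ell$. By Lemma 2, equality holds only for the path $P_i$ of that segment, entered through its nearest door. A path through any other segment has length at least $3\ell$. Hence, among main edges whose end in $X$ is a port, the first edge of the next block gives the unique shortest repair, of length $2\ell$.

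The other remaining main edges are rest edges on the spine of $X$. Those in the same band lie beyond the new segment, at distance more than $2\ell$. Those in later bands have a port in $Y$ with a different index, and give length more than $4\ell$.

If $Y$ is resting, the mirrored argument applies. In this case, all later rest edges on its spine lie beyond the new segment.

Each of these repairs restores the gadget matching in any copy that it leaves, and flips the corresponding gadget path in any copy that it enters. This gives the claimed states. ∎

### D. Proof of Lemma 4

The symmetric difference of the two matchings is a union of disjoint directed cycles. We show by induction that a directed cycle with $r$ tasks can be flipped by at most $r-1$ chordless flips. This is immediate if the cycle is chordless.

Otherwise, some $\tau_a$ is adjacent to the agent of $\tau_{a'}$ with $a'\notin\{a,a+1\}$. Then $\tau_{a'},\dots,\tau_a$ is a directed cycle with $r'$ tasks, where $2\le r'\le r-1$. Flip it by induction. What remains to be flipped is the directed cycle $\tau_a,\dots,\tau_{a'-1}$, which has $r-r'+1$ tasks. The total is at most $(r'-1)+(r-r')=r-1$. ∎

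### E. Proof of Lemma 5

In a parked controller, all door edges point into the copies. A path can enter only at a later station, and can leave only after travelling along the agent track to the parking edge. This takes length at least $5\ell$.

Now consider the active controller. A repair that enters its agent track after $y$ travels at least $5\ell$ along the track before it reaches $y$. It therefore suffices to prove the following claim: among directed paths from the freed task to the remaining tasks in (1), there is a unique shortest one, it ends at the next task in (1), and it has length at most $3$.

A path of length at most $3$ cannot pass through another controller. Nor can it leave a resting copy by a main edge or a spine and then return to a resting copy. Such a path must use the matched rest edge, whose spine end is at distance at least $\ell\ge4$ from every door. We may thus restrict attention to the resting copies and the active task track. A copy can then be left only through its agent $z$, and only while $z$ is matched to a door.

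We proceed along (1).

- From the parking end, the first door is at distance $2$, and $\tau_1^1$ is at distance $3$. All other candidates are further away.
- From $\tau_a^c$ with $a<r$, the task $\tau_{a+1}^c$ is at distance $1$. The tasks $\tau_{a+1}^c,\dots,\tau_r^c$ still hold their original agents. Since the cycle is chordless, no other candidate is at distance $1$.
- From $\tau_r^c$, door $c$ is at distance $1$, through $z^c$. If $c<p$, then $\tau_1^{c+1}$ is at distance $3$ and all other candidates are at distance at least $4$. If $c=p$, the only candidate is the opposite end, at distance $3$.

In each case the shortest path is unique. In copy $c$, the door first takes $z^c$. Each $\tau_a^c$ with $a<r$ then takes the agent of $\tau_{a+1}^c$, and finally $\tau_r^c$ takes $z^c$. The cycle has thus been flipped. The last repair parks the controller at $y$. ∎

### F. Proof of Theorem 1

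*Bounded $k$.* Let $\mathcal M_0$ match agent $a_t$ to task $b_t$ for $1\le t\le n$. Give $\{a_1,b_1\}$ weight $1$. Give weight $0$ to the other edges of $\mathcal M_0$ and to all $\{a_{t+1},b_t\}$, and weight $2$ to all remaining edges. The gap is $1$, and either search takes at least $n$ rounds. We may therefore assume that $k$ exceeds any fixed constant.

*The sequence.* Start with the first main edge ready and all controllers parked. Remove the main edges in order, except for the last. At each rest edge, first use Lemmas 4 and 5 to make it ready. By Lemma 3 and the first statement of Lemma 5, every main removal has a unique shortest repair in the whole graph. By Lemma 5, so does every controller removal. At least $q^2p^2-1$ of these repairs have length at least $2\ell$.

*Counting.* The copies, spines and controller task tracks have $O(qp)$ vertices and permanent edges. There are fewer than $q^2$ rest edges, and each requires $O(q)$ cycle flips. Hence there are $O(q^3)$ stations. The agent tracks have $O(q^3\ell)=O(qp)$ vertices, because $\ell\le q$ and $p\ge q^3$. Each station has $O(qp)$ temporary edges. The total number of temporary edges is therefore $O(q^2p^2+q^4p)=O(q^2p^2)$.

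*Subdivision.* Replace every permanent edge by a path with $2\lambda-1$ edges, where $\lambda\ge1$ is an integer. Perfect matchings and repairs correspond before and after this change.

Every temporary edge joins different components of the graph of permanent edges. Hence every repair contains a temporary edge. Each intended repair contains exactly one, and has strictly fewer permanent edges than any competitor. After subdivision it is therefore the unique repair of minimum size, and AugBFS must return it. Its size is at least $\lambda$ times its former length.

For an absolute constant $C$, the subdivided graph has fewer than $C\lambda qp$ agents, and there are fewer than $(Cqp)^2$ removals.

*Parameters.* Take $\ell=\lfloor(\log_2k)/400\rfloor$, so that $q\le k^{1/10}$. Let $p$ be the largest odd integer with $Cqp\le\sqrt k$, and let $\lambda=\lfloor n/\sqrt k\rfloor\ge1$. For large $k$, we have $\ell\ge4$, $p\ge q^3$ and $qp=\Omega(\sqrt k)$.

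Lemma 1 now gives an instance with $n$ agents and gap at most $k$. The number of rounds is at least
$$2\ell\lambda(q^2p^2-1)=\Omega(n\sqrt k\log k).\qquad ∎$$

### G. Proof of Lemma 6

Let $B$ be the set of tasks other than $\bar j$ that are reachable from $\bar j$ by a directed path with at most $\rho$ agents. Choose $S\subseteq B$ to minimise
$$f(S):=(d-1)|N(S)|-d|S|.$$
For $Z\subseteq N(S)$, deleting $N(Z)\cap S$ from $S$ deletes at least $Z$ from $N(S)$. Minimality therefore gives (2).

Suppose that $Z_1:=N(\bar j)\setminus N(S)$ is nonempty. For $1\le a\le\rho$, let $W_a$ be the set of tasks matched to $Z_a$, and set $Z_{a+1}:=N(W_a)\setminus N(S)$.

Every agent of $Z_a$ is reachable from $\bar j$ by a directed path with at most $a$ agents. Hence $\bar i\notin Z_a$, $|W_a|=|Z_a|$ and $W_a\subseteq B$. Also, $W_a$ is disjoint from $S$, because $Z_a$ is disjoint from $N(S)$. The inequality $f(S\cup W_a)\ge f(S)$ now reads
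$$(d-1)|Z_{a+1}|\ge d|Z_a|.$$
The cardinalities are strictly increasing integers, so $|Z_d|\ge d$. It follows that
$$|Z_{\rho+1}|\ge d\Big(\frac d{d-1}\Big)^{\rho+1-d}>d\,e^{(\rho-d)/d}\ge n,$$
which is impossible. Thus $N(\bar j)\subseteq N(S)$. ∎

### H. Proof of Proposition 1

Let $S$ be the set of tasks given by Lemma 6. Let $S'$ be the set of agents given by the mirror image of that lemma, applied at $\bar i$. No edge of $G'$ joins $S\cup\{\bar j\}$ to $S'\cup\{\bar i\}$, since such an edge would give a repair of size at most $2\rho+1$.

*Choice of a matrix.* Treat the entries of a matrix supported on $G'$ as independent variables. By (2) and Hall's theorem, the rows $N(S)\times\{2,\dots,d\}$ can be matched into the columns $S\times[d]$ along such entries. Hence the submatrix on these rows and columns has full row rank outside the zero set of a nonzero polynomial. The transposed statement holds for $S'$.

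Since $G'$ has a perfect matching, the determinant is a nonzero polynomial. The vectors $\alpha_x$ and $\beta_y$ are rational in the entries. Hence the maximum defining $\Phi(G')$ is also attained outside the zero set of a nonzero polynomial. Choose a real matrix $A$, supported on $G'$, that avoids all these zero sets.

*Localised vectors.* Fix $s\in[d]$. By the full row rank, there is a vector $v^s$ with the following properties:

- it is supported on $(S\cup\{\bar j\})\times[d]$;
- its block at $\bar j$ is the $s$-th unit vector;
- $Av^s$ vanishes on $N(S)\times\{2,\dots,d\}$.

Since $N(\bar j)\subseteq N(S)$, the vector $Av^s$ also vanishes at all agents outside $N(S)$. It is therefore supported on $\mathcal A\times\{1\}$. Multiplying by $A^{-1}$ gives $\eta^s\in\mathbb R^n$ with $v^s_y=\beta_y^\top\eta^s$ for all $y$.

Symmetrically, for each $r\in[d]$ there is $\xi^r\in\mathbb R^n$ such that the vector $u^r$ defined by $u^r_x=(\xi^r)^\top\alpha_x$ is supported on $(S'\cup\{\bar i\})\times[d]$, and its block at $\bar i$ is the $r$-th unit vector.

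*Independence.* The linear functional $Q\mapsto(\xi^r)^\top Q\,\eta^s$ sends $\alpha_x\beta_y^\top$ to $u^r_xv^s_y$. This value is zero whenever $(x,y)$ lies over an edge of $G'$. Among the $d^2$ pairs over $\bar e$, it equals $1$ at $((\bar i,r),(\bar j,s))$ and $0$ at the others.

The $d^2$ matrices belonging to $\bar e$ are thus linearly independent modulo the span of those belonging to $G'$. As $A$ is also supported on $G$, we obtain $\Phi(G)\ge\Phi(G')+d^2$. ∎

### I. Proof of Theorem 2

The pruned edge sets are nested, and each contains a perfect matching. By Proposition 1, at most $n^2/d^2$ successful iterations have minimum repair size at least $2\rho+2$.

Sort the minimum repair sizes as $L_1\ge L_2\ge\cdots$. There are fewer than $k$ of them. For $2\le t<k$, take $d=\lfloor n/\sqrt t\rfloor+1$. Then $2\le d\le n$ and $n/\sqrt t<d\le2n/\sqrt t$. Since $n^2/d^2<t$,
$$L_t\le2\rho+1\le2d\big(1+\ln(n/d)\big)+3\le\frac n{\sqrt t}\,(7+2\ln t).$$
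The final bound also holds for $t=1$, since $L_1\le n$. Using $\sum_{t\le k}t^{-1/2}\le2\sqrt k$, and adding at most $n$ rounds for the final search, gives the result. ∎

### J. Proof of Theorem 3

There are at most $k$ iterations, each with at most $2n-1$ rounds. For the lower bound, the first example in Appendix F covers $k<16$. Otherwise, let $h=\lfloor\sqrt k/4\rfloor$.

*The graph.* Take agents $a_r,c_r,y_r$ and tasks $b_r,d_r,x_r$ for $1\le r\le h$. Initially, match $c_r$ to $b_{h+1-r}$, $a_r$ to $x_r$, and $y_r$ to $d_r$. Add $n-3h-1$ matched *decoy* pairs, whose tasks have no other neighbours. The edges with weights in $[0,1)$, besides the decoy pairs, are as follows.

- Every $b_r$ and $d_r$ is joined, in order of increasing weight, to all decoy agents and then to $c_1,\dots,c_h$.
- Each $d_r$ is joined to $a_r$, with a larger weight than these.
- Each $x_r$ is joined to $a_r$ and $y_r$.

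The remaining edges are removed in phases $r=1,\dots,h$ and are weighted as in Lemma 1. Phase $r$ removes
$$\{y_r,d_r\},\ \{a_r,b_1\},\ \dots,\ \{a_r,b_h\}.$$

*One search.* The root first explores all decoys and backtracks from each. The search then passes through $c_1,\dots,c_h$ and arrives at the task held by $c_h$.

If that task is some $b_t$, it next tries $a_h,a_{h-1},\dots,a_r$ in this order, since edges of later phases are lighter. For $r'>r$, the branch $a_{r'},x_{r'},y_{r'},d_{r'}$ fails, because all neighbours of $d_{r'}$ have been explored. The search then succeeds through $a_r$. In the first iteration of the phase it continues through $x_r$ to $y_r$, and in later iterations $a_r$ is itself free. If the task held by $c_h$ is $d_r$, it takes the free agent $a_r$ directly.

*One phase.* The agents $c_1,\dots,c_h$ thus act as a queue. The root enters at $c_1$, and the task that leaves $c_h$ takes $a_r$. In phase $r$, the tasks $d_r,b_1,\dots,b_h$ enter in turn, while $b_1,\dots,b_h,d_r$ leave. Each prescribed edge is therefore matched at its turn, and the queue ends the phase in its initial state.

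By Lemma 1, the gap is $h(h+1)+1\le k$. Each of the $h(h+1)$ searches explores at least $n-2h-1\ge n/2-1$ agents. The total is $\Omega(nk)$ rounds. ∎

### K. Proof of Proposition 2

Let $r=\max\{2,\lfloor\sqrt k/4\rfloor\}$ and $h=\lfloor(n-2)/(2r)\rfloor\ge1$. Form a tree by attaching $r$ paths, each with $2h$ edges, to a common task. Its leaves are tasks. Add a mirror image of the tree, and join every leaf of the first tree to every leaf of the second by a temporary edge. This graph has $2rh+1<n$ agents. Pad it as in Lemma 1.

Every perfect matching contains exactly one temporary edge, and every temporary edge extends to a unique perfect matching. Run the search on the unweighted graph, and remove the matched temporary edge $r^2-1$ times. Each repair passes between two leaves of one of the trees, so it has size at least $2h$.

Now assign weights to this sequence by Lemma 1. Since the search is deterministic and weight-blind, it makes the same repairs within pruneBAP. The gap is $r^2\le k$, and the total size is at least $2h(r^2-1)=\Omega(n\sqrt k)$. ∎
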